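# A SHORT PROOF OF MAXIMUM ENTROPY DUALITY FOR EUROPEAN CALL OPTION PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Choksi, and Maréchal studied the density of maximal Boltzmann–Shannon entropy on $[0,\infty)$ that matches finitely many European call prices, one of them at strike zero. They proved that, under a constraint qualification, this density exists, is unique, and is obtained by solving a finite-dimensional dual problem. We give a short proof of their theorem that uses no theorem of convex analysis. The inequality $e^r-r\ge |r|$ bounds the dual function by a constant minus a norm, and the rest is calculus. The proof also covers bounded price intervals. With the help of a basis of hat functions, we then recover the explicit form of the constraint qualification and the lower semicontinuity of the value function on its domain.

**Key words.** European options, maximum entropy, duality, constraint qualification, value function

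**AMS subject classifications.** 90C25, 49N15, 91G20

## 1. Introduction

Finitely many option prices do not determine the risk-neutral density of an asset. Buchen and Kelly [7] proposed choosing the density of largest entropy among those that fit the prices, and computed it formally with Lagrange multipliers. Borwein, Choksi, and Maréchal [4] made the computation rigorous. The purpose of this article is to give an elementary proof of their main theorem [4, Theorem 2], and to show that the same argument yields their result on the value function.

**The problem.** Let $I=[0,K)$ with $0<K\le\infty$. Fix $m\ge1$ and strikes $0=k_1<\dots<k_m<K$, and put $c_0=1$ and $c_j(x)=(x-k_j)^+$. Given $\mathbf d=(d_0,\dots,d_m)\in\mathbb R^{m+1}$, consider

$$
(\mathcal P)\qquad \text{minimize}\quad \mathcal I_h(p):=\int_I h(p(x))\,dx\quad\text{s.t.}\quad p\ge0,\quad \int_I c_i\,p\,dx=d_i\quad(0\le i\le m),
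$$

where $h(s)=s\log s-s$ and $0\log0=0$. In finance $d_0=1$ and $d_1,\dots,d_m$ are undiscounted call prices, but we allow any $d_0$. A minimizer is called a maximum entropy solution (MES).

Let $\mathcal A$ be the set of data $\mathbf d$ for which the constraints can be met with $\mathcal I_h(p)$ finite. The constraint qualification of [4] is

$$
(\mathrm{CQ})\qquad \mathbf d\in\operatorname{ri}\mathcal A,
$$

where ri denotes the interior relative to the affine hull. The main theorem states that under the CQ the MES is $\exp\sum_i\bar\lambda_ic_i$, where $\bar{\boldsymbol\lambda}$ is the unique solution of the dual problem.

**Earlier approaches.** On the half line, the proof in [4] takes a subgradient of the value function, applies Rockafellar's theorem on conjugates of integral functionals on $[0,M]$, and lets $M\to\infty$. Bounded intervals are treated separately, by Fenchel duality and strong rotundity. Lower semicontinuity is proved by weak compactness in $L^1$ and a modification of the tails of the densities.

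Neri and Schneider [13] offered a simpler justification, based on a theorem of Csiszár [9]: an exponential density that satisfies the constraints is optimal (see also [8], [15]). They construct such a density when digital prices are prescribed as well, and they relate it to the present problem in [14]. For calls alone, this criterion leaves the existence of the multipliers to be proved. Existence can be deduced from the general theories of exponential families [2], $I$-projections [9], or convex integral functionals [10], but the work is then done inside those theories. A recent concise treatment of polynomial moments on compact sets [11] also builds on $I$-projections. Bose and Murray [6] treated data that violate the CQ, using convex duality on a reduced support.

**A direct approach.** We find the multipliers by maximizing the dual function and differentiating at the maximum. This plan is classical [2], [12], and its one difficulty is to show that the maximum exists. Here that follows from integrating a single pointwise inequality, (3) below, against a feasible density. The consequences are as follows.

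- The duality theorem [4, Theorem 2 and Corollary 1] is proved for bounded and unbounded $I$ at once (Theorem 1). The only tools are finite-dimensional compactness, Fatou's lemma, and differentiation under the integral sign.
- The explicit form of the CQ [4, Proposition 2] is obtained without separation theorems or dual cones (Proposition 1).
- The absence of a duality gap on $\mathcal A$ and lower semicontinuity there [4, Corollary 2 and Theorem 3] are obtained without weak compactness (Theorem 2 and Corollary 1).

The contribution is the proof, and several of its ingredients are familiar. Working from a strictly positive feasible density is an idea of Borwein and Lewis [5] (see also [1]). Inequality (3) is a crude relative of Pinsker's bound for $\int p\,|\log(p/q)|$ in terms of relative entropy, used for example in [3]. The reduced support in Theorem 2 is in the spirit of [6] and [10]. No result from these works is used in the proofs.

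Sections 2 and 3 contain the whole proof of the main theorem. Section 4 treats the CQ, and section 5 treats the value function.

## 2. Preliminaries

Put $k_{m+1}=K$, and call $I_j=[k_j,k_{j+1})$, $1\le j\le m$, the *cells*. The functions $c_0,\dots,c_m$ are linearly independent on $I$. Their span $E$ consists of the continuous functions that are affine on each cell. We identify $\boldsymbol\lambda\in\mathbb R^{m+1}$ with $\mu=\sum_i\lambda_ic_i\in E$, and define the dual function

$$
D(\mu)=D_{\mathbf d}(\mu):=\sum_{i=0}^m\lambda_id_i-\int_Ie^{\mu}\,dx\ \in[-\infty,\infty). \tag{1}
$$

A measurable function $p$ is *feasible* if it satisfies the constraints of $(\mathcal P)$. In that case $\sum_i\lambda_id_i=\int_I\mu p\,dx$. Densities that agree a.e. are identified.

**Lemma 1.** *For $s\ge0$ and $t\in\mathbb R$,*

$$
h(s)-st+e^t\ge0,\quad\text{with equality if and only if } s=e^t, \tag{2}
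$$

$$
st-e^t\le 2|s\log s|-s|t|. \tag{3}
$$

*Proof.* Both are clear if $s=0$. If $s>0$, put $r=t-\log s$, so that

$$
st-e^t=s\log s-s(e^r-r).
$$

Then (2) says that $e^r-r\ge1$, with equality only at $r=0$. Since $e^r\ge\max\{0,2r\}$, we also have $e^r-r\ge|r|\ge|t|-|\log s|$, which gives (3). $\square$

Let $p$ be feasible. By (2), $h(p)\ge-xp-e^{-x}$, and the right-hand side is integrable because $c_1(x)=x$. Thus $\mathcal I_h(p)$ is well defined in $[-d_1-1,\infty]$, and it is finite exactly when $p\log p$ is integrable. Moreover, for every $\mu\in E$,

$$
\mathcal I_h(p)-D(\mu)=\int_I\big(h(p)-\mu p+e^\mu\big)\,dx\ge0,\quad\text{with equality if and only if } p=e^\mu. \tag{4}
$$

## 3. The duality theorem

The following lemma produces the multipliers. Theorem 1 needs only the case $S=I$. Allowing other sets $S$ does not change the proof and will be useful in section 5.

**Lemma 2.** *Let $S$ be a union of cells, and let $p$ be a feasible function that vanishes a.e. off $S$ and has $\mathcal I_h(p)<\infty$. Suppose that $\|\mu\|:=\int_S|\mu|\,p\,dx$ is a norm on the space $E_S$ of restrictions to $S$ of functions in $E$. Then $\chi_Se^{\bar\mu}$ is feasible for some $\bar\mu\in E$.*

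*Proof.* By (3), for all $\mu\in E_S$,

$$
F(\mu):=\int_S(\mu p-e^\mu)\,dx\ \le\ 2\int_S|p\log p|\,dx-\|\mu\|. \tag{5}
$$

Also, $F$ is finite at $\mu(x)=-x$. Hence a maximizing sequence for $F$ is bounded in the finite-dimensional space $E_S$. A subsequence converges in norm, and therefore pointwise, to some $\bar\mu$. By Fatou's lemma applied to $\int_S e^\mu\,dx$, the limit $\bar\mu$ maximizes $F$.

In particular $\int_Se^{\bar\mu}\,dx<\infty$. So either $S$ is bounded or $\bar\mu$ has negative slope on the last cell. In both cases $\bar\mu(x)\le b-2ax$ on $S$ for some $a>0$ and $b\in\mathbb R$. For $|t|\le a$, this gives $0\le c_ie^{\bar\mu+tc_i}\le(1+x)e^{a+b-ax}$ on $S$, so we may differentiate under the integral sign:

$$
0=\frac{d}{dt}F(\bar\mu+tc_i)\Big|_{t=0}=d_i-\int_Sc_ie^{\bar\mu}\,dx\qquad(0\le i\le m).\qquad\square
$$

**Theorem 1.** *Let $0<K\le\infty$ and $\mathbf d\in\operatorname{ri}\mathcal A$. Then*

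$$
\inf\{\mathcal I_h(p)\mid p\text{ feasible}\}=\sup_{\boldsymbol\lambda\in\mathbb R^{m+1}}\Big\{\sum_{i=0}^m\lambda_id_i-\int_Ie^{\sum_i\lambda_ic_i}\,dx\Big\}. \tag{6}
$$

*The supremum is finite and is attained at exactly one point $\bar{\boldsymbol\lambda}$. The unique solution of $(\mathcal P)$ is $\exp\sum_i\bar\lambda_ic_i$.*

*Proof.* The data $\mathbf d'$ of the function $e^{-x}$ lie in $\mathcal A$. By the CQ, the segment from $\mathbf d'$ to $\mathbf d$ can be prolonged to a point of $\mathcal A$. Hence

$$
p=\theta e^{-x}+(1-\theta)p_1
$$

is feasible for some $\theta\in(0,1)$ and some $p_1\ge0$ of finite entropy. Since $h$ is convex, $\mathcal I_h(p)<\infty$. Since $p>0$, the integral $\int_I|\mu|\,p\,dx$ is a norm on $E$. Lemma 2 with $S=I$ now gives a feasible function $\bar p=e^{\bar\mu}$.

By (4), every feasible $q$ and every $\mu\in E$ satisfy

$$
\mathcal I_h(q)\ \ge\ D(\bar\mu)=\mathcal I_h(\bar p)\ \ge\ D(\mu),
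$$

and the middle value is finite. The first inequality is strict unless $q=e^{\bar\mu}$. The second is strict unless $\bar p=e^\mu$, that is, unless $\mu=\bar\mu$. $\square$

## 4. The CQ

We change basis in $E$. Define

$$
s_0=c_0,\qquad s_j=\frac{c_j-c_{j+1}}{k_{j+1}-k_j}\quad(1\le j<m),\qquad s_m=\frac{c_m}{K-k_m},
$$

with $s_m=0$ if $K=\infty$. Then put

$$
\phi_j=s_{j-1}-s_j\quad(1\le j\le m),\qquad \phi_{m+1}=c_m.
$$

These are the usual hat functions, or butterfly spreads, suitably modified at the two ends. They satisfy $\phi_i(k_j)=\delta_{ij}$ for $j\le m$, and they have the following property.

(H) *On the interior of the cell $I_j$, the functions $\phi_j$ and $\phi_{j+1}$ are positive and linearly independent. All other $\phi_i$ vanish on $I_j$.*

In particular they form a basis of $E$. Let $\sigma_j$ and $w_j$ be the prices of $s_j$ and $\phi_j$, obtained by replacing each $c_i$ with $d_i$ in the formulas above. Then $\mathbf d\mapsto\mathbf w$ is a linear isomorphism, and $p\ge0$ is feasible exactly when $\int_I\phi_jp\,dx=w_j$ for all $j$.

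**Proposition 1.** *For $\mathbf d\in\mathbb R^{m+1}$, the following are equivalent:*

(a) *$\mathbf d\in\operatorname{ri}\mathcal A$;*

(b) *$e^\mu$ is feasible for some $\mu\in E$;*

(c) *all $w_j$ are positive, that is, $d_0>\sigma_1>\dots>\sigma_m$ and $d_m>0$.*

*Proof.* Theorem 1 shows that (a) implies (b), and (H) shows that (b) implies (c).

Assume (c). For large $n$, let $p_j^n=n\chi_{[k_j,\,k_j+1/n]}$ for $j\le m$, and let

$$
p_{m+1}^n=\begin{cases}n^{-1}\chi_{[n,\,n+1]}&\text{if }K=\infty,\\[2pt] n(K-k_m)^{-1}\chi_{[K-1/n,\,K)}&\text{if }K<\infty.\end{cases}
$$

The matrix $W_n=\big(\int_I\phi_ip_j^n\,dx\big)_{i,j}$ tends to the identity. Hence $\mathbf a=W_n^{-1}\mathbf w$ has positive entries for large $n$, and the step function $\sum_ja_jp_j^n$ is feasible with finite entropy. So the open set defined by (c) is contained in $\mathcal A$, which gives (a). $\square$

To compare with [4, Proposition 2], take $K=\infty$ and $d_0=1$. Then

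$$
d_i-d_m=\sum_{j=i+1}^m(k_j-k_i)w_j\quad(1\le i<m),\qquad w_1=1-\sum_{j=2}^mw_j.
$$

The vector written $N^{-1}B(d_1,\dots,d_m)^T$ in [4] is therefore $(w_2,\dots,w_m)^T$, and the conditions stated there are exactly (c). For $K<\infty$, the inequality $w_1>0$ reads $\sum_{j=2}^mw_j+d_m/(K-k_m)<1$. The last term on the left should be added to the bounded version given at the end of [4, section 4].

## 5. The value function

Let $\mathcal V(\mathbf d)$ be the infimum in $(\mathcal P)$. By section 2, it is finite on $\mathcal A$ and equal to $+\infty$ elsewhere. In [4], equality (6) on all of $\mathcal A$ is deduced from lower semicontinuity. We argue in the opposite direction.

**Theorem 2.** *Let $\mathbf d\in\mathcal A$, and let $S$ be the union of the cells $I_j$ for which $w_j>0$ and $w_{j+1}>0$. Then (6) holds, although the supremum need not be attained. Moreover, $(\mathcal P)$ has a unique solution, which has the form $\chi_Se^{\bar\mu}$ with $\bar\mu\in E$.*

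*Proof.* All $w_j$ are nonnegative. Let $\psi$ be the sum of those $\phi_j$ for which $w_j=0$. By (H), $\psi=0$ on $S$ and $\psi>0$ a.e. off $S$. Every feasible $p$ satisfies $\int_I\psi p\,dx=0$, and so vanishes a.e. off $S$.

Fix a feasible $p$ of finite entropy. To check the norm condition of Lemma 2, suppose that $\mu=\sum_jy_j\phi_j$ satisfies $\mu p=0$ a.e. If $w_j>0$, then $\phi_jp>0$ on a subset of positive measure of some cell. The function $\mu$ is affine on that cell and vanishes a.e. on the subset, so it vanishes on the whole cell. By (H), $y_j=0$. Thus $\mu$ involves only those $\phi_j$ with $w_j=0$, and $\mu=0$ on $S$. Lemma 2 therefore gives a feasible function $\bar p=\chi_Se^{\bar\mu}$.

As $t\to\infty$, the functions $e^{\bar\mu-t\psi}$ decrease a.e. to $\bar p$. They are integrable for large $t$, and only the unbounded cell $I_m$ in the case $K=\infty$ needs checking. If $w_{m+1}=0$, then $\psi\ge c_m$, which suffices. If $w_{m+1}>0$, then $p$ has mass on $I_m$, so $I_m\subset S$ and the functions equal $\bar p$ there. Since $\psi\bar p=0$, dominated convergence gives

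$$
D(\bar\mu-t\psi)=\int_I\bar\mu\bar p\,dx-\int_Ie^{\bar\mu-t\psi}\,dx\ \longrightarrow\ \int_I(\bar\mu-1)\bar p\,dx=\mathcal I_h(\bar p).
$$

Together with (4), this proves (6) and the optimality of $\bar p$. Finally, every feasible $q$ satisfies

$$
\mathcal I_h(q)-\mathcal I_h(\bar p)=\int_S\big(h(q)-\bar\mu q+e^{\bar\mu}\big)\,dx.
$$

By (2), this is positive unless $q=\bar p$. $\square$

**Corollary 1.** *The value function $\mathcal V$ is lower semicontinuous at every point of its domain $\mathcal A$.*

*Proof.* Let $\mathbf d^{(n)}\to\mathbf d\in\mathcal A$. By (4), for each $\mu\in E$,

$$
\liminf_n\mathcal V(\mathbf d^{(n)})\ge\lim_nD_{\mathbf d^{(n)}}(\mu)=D_{\mathbf d}(\mu).
$$

By Theorem 2, the supremum of the right-hand side over $\mu$ is $\mathcal V(\mathbf d)$. $\square$

As an illustration, take the boundary example of [4, section 1], where $K=\infty$, $m=2$, $d_0=1$, $d_2>0$, and $d_1-d_2=k_2$. Here $w_1=0$ and $S=[k_2,\infty)$. No function $e^\mu$ is feasible, but the infimum is still attained, by $d_2^{-1}e^{-(x-k_2)/d_2}\chi_S$.

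## 6. Remark

All results above concern the entropy $h$ without a prior. The proof of Lemma 2 uses the fact that an integrable $e^{\bar\mu}$ stays integrable when $\bar\mu$ is perturbed slightly. If $dx$ is replaced by $q(x)\,dx$, this can fail, and so can the conclusion of Theorem 1.

For example, take $K=\infty$, $m=1$, and $q(x)=(1+x/2)^{-3}$. This is a probability density of mean $2$ that satisfies the growth bounds suggested in [4, section 7]. Every $(1,d_1)$ with $d_1>0$ is interior to the set of data of finite relative entropy, as the step functions of section 4 show. However, a probability density $q(x)e^{\lambda_0+\lambda_1x}$ must have $\lambda_1\le0$, and hence mean at most $2$. So no such density is feasible when $d_1>2$, and an extension of Theorem 1 to priors requires a further condition on the tail of $q$.

## REFERENCES

[1] C.-G. Ambrozie, *On a variational approach to truncated problems of moments*, arXiv:1112.3602, 2011.

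[2] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, Chichester, 1978.

[3] A. R. Barron, *Entropy and the central limit theorem*, Ann. Probab., 14 (1986), pp. 336–342.

[4] J. Borwein, R. Choksi, and P. Maréchal, *Probability distributions of assets inferred from option prices via the principle of maximum entropy*, SIAM J. Optim., 14 (2003), pp. 464–478.

[5] J. M. Borwein and A. S. Lewis, *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim., 29 (1991), pp. 325–338.

[6] C. Bose and R. Murray, *Maximum entropy estimates for risk-neutral probability measures with non-strictly-convex data*, J. Optim. Theory Appl., 161 (2014), pp. 285–307.

[7] P. W. Buchen and M. Kelly, *The maximum entropy distribution of an asset inferred from option prices*, J. Financial and Quantitative Analysis, 31 (1996), pp. 143–159.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley, New York, 1991.

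[9] I. Csiszár, *$I$-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.

[10] I. Csiszár and F. Matúš, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48 (2012), pp. 637–689.

[11] S. Halaseh, V. Magron, and M. Skomra, *Duality attainment and strict feasibility of the generalized moment problem and its relaxations*, arXiv:2604.15072, 2026.

[12] L. R. Mead and N. Papanicolaou, *Maximum entropy in the problem of moments*, J. Math. Phys., 25 (1984), pp. 2404–2417.

[13] C. Neri and L. Schneider, *Maximum entropy distributions inferred from option portfolios on an asset*, Finance Stoch., 16 (2012), pp. 293–318.

[14] C. Neri and L. Schneider, *A family of maximum entropy densities matching call option prices*, Appl. Math. Finance, 20 (2013), pp. 548–577.

[15] C. Zălinescu, *On Lagrange multipliers in convex entropy minimization*, arXiv:1708.08302, 2017.
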